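# A monotonicity formula for measure-based diffusion kernels, and its converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion-based embedding depends on the bandwidth of its kernel. We study this dependence for the measure-based Gaussian correlation (MGC) kernel of Bermanis, Wolf and Averbuch, with $\mathbb R^n$ as the kernel domain. Let $\lambda_k(t)$ be the $k$-th eigenvalue, in the min–max sense, of the MGC diffusion operator at bandwidth $t$. We prove that for every probability measure, finite datasets included, each rate $(\lambda_k(t)^{-1}-1)/t$ is nondecreasing in $t$. When the operator is compact, a finite nonzero rate can be constant on an interval only if the measure has a Gaussian factor. Conversely, every finite ordered family of nonnegative nondecreasing functions is a limit of such rates for finite planar datasets at vanishing bandwidths. In that regime, monotonicity is therefore the only constraint. If the Gaussian is replaced by the heat kernel of a closed manifold, the formula holds for every measure exactly when the Ricci curvature is nonnegative. We also obtain dimension-free bounds on the effect of Gaussian noise. For compactly supported measures, we bound the number of significant changes of the diffusion across bandwidths, and we sharpen the known general bound on its spectral gap.

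**Keywords:** Diffusion maps, measure-based kernel, bandwidth, monotonicity formula, spectral analysis, maximal correlation

## 1. Introduction

Kernel methods describe a dataset through the spectrum of a matrix of local affinities. In diffusion maps (DM) [10], the affinities define a Markov chain, and its slowest modes serve as coordinates. A bandwidth determines what counts as local, and different bandwidths can produce different geometries. A tightly wound spiral, for example, is a curve at one scale and a disc at another.

Most of the theory concerns the limit of vanishing bandwidth, for data on a manifold [10, 12] or on a union of manifolds [6]. Sampling errors at a fixed bandwidth can be controlled under coarse doubling and Poincaré conditions [11]. In practice, however, a bandwidth is often chosen by comparing the results at several scales [18], on data for which no such assumption has been verified. This raises the question of how the spectra of an arbitrary dataset at different bandwidths are related.

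Bermanis, Wolf and Averbuch [4] introduced the MGC kernel in order to model data by a measure, without an underlying manifold. They computed its infinitesimal generator for a smooth density. Their experiments also suggested that the embedding tolerates noise and changes of bandwidth, but they did not prove either observation.

In this paper, we show that the MGC spectrum obeys an exact law across bandwidths. For every probability measure on $\mathbb R^n$, every $k$ and all $0<s<t$,

$$
\frac1s\Big(\frac1{\lambda_k(s)}-1\Big)\;\le\;\frac1t\Big(\frac1{\lambda_k(t)}-1\Big). \tag{1.1}
$$

The inequality holds for the operators as well as for their eigenvalues, and Gaussian data attain equality (Theorem 3.3). It follows from an exact description of the inverse of the diffusion operator as a differential energy of infinite order with positive coefficients. We then prove a converse: at vanishing bandwidths, (1.1) is the only constraint on finitely many eigenvalue curves, already for finite planar datasets (Theorem 3.4). The classical DM kernel violates (1.1). Its leading nontrivial eigenvalue can even increase with the bandwidth (Section 4.1).

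The closest earlier results come from information theory and sampling. If $X$ has law $\mu$ and $Z$ is an independent standard Gaussian, then $\lambda_1(t)$ is the squared maximal correlation of $X$ and $X+\sqrt t Z$. It is nonincreasing in $t$ by data processing; see [7]. The corresponding chain on the support of $\mu$ is the proximal sampler [17]. If $\mu$ has Poincaré constant $C_P$, then $\lambda_1(t)\le(1+t/C_P)^{-1}$ [8, 15]. This is the case $k=1$, $s\to0$ of (1.1), and Theorem 3.6 strengthens it for compactly supported measures. For log-concave measures, Klartag and Putterman [16] proved a complementary log-convexity property in $t$. A scalar analogue of (1.1) is the single-crossing property of the minimum mean-square error [13]. We know of no earlier form of (1.1) for two positive bandwidths, even when $k=1$. Other borrowed ideas are credited where they are used.

The paper is organized as follows. Section 2 fixes the setting. Section 3 presents the monotonicity formula, its converse and its consequences. Section 4 contains geometric examples, including the construction behind the converse and the relation to Ricci curvature. Two technical proofs appear in Appendix A.

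## 2. Problem setup

Let $\mu$ be a Borel probability measure on $\mathbb R^n$. Following [4], we call its support the *measure domain*. The *kernel domain* is $\mathbb R^n$ with Lebesgue measure. We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$, and $\gamma_t$ for the centered Gaussian density with covariance $tI$. The bandwidth $t$ equals $\varepsilon/2$ in the notation of [4].

### 2.1. Measure-based diffusion

The MGC kernel, its degree function and its transition operator are

$$
K_t(x,y)=\int\gamma_t(x-r)\gamma_t(y-r)\,d\mu(r),\qquad \nu_t=\mu*\gamma_t,\qquad P_tu(x)=\frac1{\nu_t(x)}\int K_t(x,y)u(y)\,dy .
$$

The map $H_tu=u*\gamma_t$ is a contraction from $L^2(\nu_t)$ to $L^2(\mu)$, and $P_t=H_t^*H_t$. For $k\ge0$, put

$$
\lambda_k(t)=\sup_{\dim E=k+1}\ \inf_{u\in E\setminus\{0\}}\frac{\langle u,P_tu\rangle_{\nu_t}}{\|u\|_{\nu_t}^2}.
$$

When $P_t$ is compact, these are its eigenvalues in nonincreasing order. We define the *rates* and the *relaxation times*, with values in $[0,\infty]$, by

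$$
\Lambda_k(t)=\frac1t\Big(\frac1{\lambda_k(t)}-1\Big),\qquad C_k(t)=\frac1{\Lambda_k(t)} .
$$

We write $\Lambda_k(\mu,t)$ and $C_k(\mu,t)$ when the measure varies. The eigenvalues of the approximate generator $(I-P_t)/t$ are $\Lambda_k/(1+t\Lambda_k)$, so they have the same finite limits as the rates when $t\to0$.

To compare bandwidths on one Hilbert space, we use the operator $T_t=H_tH_t^*$ on $L^2(\mu)$. It has the same nonzero spectrum as $P_t$. For a dataset $\mu=\sum_j\mu_j\delta_{r_j}$, it is the matrix

$$
(T_t)_{ij}=\mu_j\int\frac{\gamma_t(x-r_i)\gamma_t(x-r_j)}{\nu_t(x)}\,dx .
$$

The range of $H_t$ contains all trigonometric polynomials, so $T_t$ is injective. We can therefore define the nonnegative self-adjoint operator

$$
L_t=(T_t^{-1}-I)/t .
$$

The kernel domain in [4] is a compact set $\Omega$. Part (b) of the next proposition shows that this changes the spectrum only by a Gaussian tail probability.

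**Proposition 2.1.** *Let $\mu$ have compact support.*

*(a) The operator $P_t$ is Hilbert–Schmidt. Each $\lambda_k(\mu,t)$ is continuous under weak convergence of measures supported in a fixed compact set.*

*(b) Suppose that $p=\sup_{r\in\operatorname{supp}\mu}\int_{\Omega^c}\gamma_t(x-r)\,dx<1$. Then the $k$-th eigenvalue of the MGC diffusion with kernel domain $\Omega$ lies between $\lambda_k(t)-p$ and $\lambda_k(t)/(1-p)$.*

The proof is in Appendix A.1.

## 3. Measure-based diffusion across bandwidths

The main step is to describe a function $u$ on the kernel domain through $F=H_tu$. In this variable, the bandwidth enters only through a power series with nonnegative coefficients.

**Definition 3.1.** Let $F:\mathbb R^n\to\mathbb R$ extend to an entire function, and let $|\nabla^jF|^2=\sum_{i_1,\dots,i_j}(\partial_{i_1}\cdots\partial_{i_j}F)^2$. Set

$$
\mathcal D_t(F)=\sum_{j\ge1}\frac{t^{j-1}}{j!}\int|\nabla^jF|^2\,d\mu .
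$$

The space $\mathcal H_t$ consists of those $F$ for which the squared norm $\|F\|_\mu^2+t\mathcal D_t(F)$ is finite.

Since $F$ is analytic, $\mathcal D_t(F)=0$ only if $F$ is constant.

**Proposition 3.2.** *The map $u\mapsto F=H_tu$ is an isometry of $L^2(\nu_t)$ onto $\mathcal H_t$, and*

$$
\langle u,P_tu\rangle_{\nu_t}=\|F\|_\mu^2,\qquad \langle u,(I-P_t)u\rangle_{\nu_t}=t\mathcal D_t(F). \tag{3.1}
$$

*Consequently,*

$$
\Lambda_k(t)=\inf_{\substack{E\subset\mathcal H_t\\ \dim E=k+1}}\ \sup_{F\in E\setminus\{0\}}\frac{\mathcal D_t(F)}{\|F\|_\mu^2}. \tag{3.2}
$$

*The quadratic form of $L_t$ is $f\mapsto\min\{\mathcal D_t(F):F\in\mathcal H_t,\ F=f\ \mu\text{-a.e.}\}$, where $\min\emptyset=\infty$.*

**Proof.** We integrate the classical Segal–Bargmann isometry [2] over its base point. Fix $r$ and let $u\in L^2(\gamma_t(\cdot-r))$. For $z\in\mathbb C^n$,

$$
\gamma_t(x-r-z)=\gamma_t(x-r)\exp\Big(\frac{z\cdot(x-r)}t-\frac{z\cdot z}{2t}\Big).
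$$

By the Cauchy–Schwarz inequality, the convolution $F=H_tu$ converges absolutely on $\mathbb C^n$ and is entire. The exponential factor is the generating function of the Hermite polynomials. Hence the coefficients of $u$ in the orthonormal Hermite basis are $(t^{|\alpha|}/\alpha!)^{1/2}\partial^\alpha F(r)$. Parseval's identity gives

$$
V_{t,r}(u):=H_t(u^2)(r)-F(r)^2=\sum_{j\ge1}\frac{t^j}{j!}|\nabla^jF(r)|^2 . \tag{3.3}
$$

If $u\in L^2(\nu_t)$, then $H_t(u^2)(r)<\infty$ for $\mu$-almost every $r$. Integrating (3.3) proves the isometry and (3.1).

Conversely, let $F\in\mathcal H_t$. The series in (3.3) converges for $\mu$-almost every $r$. For each such $r$, the Hermite coefficients above define a function $u_r\in L^2(\gamma_t(\cdot-r))$ with $H_tu_r=F$. These functions all coincide almost everywhere, because the values of $F$ on $i\mathbb R^n$ determine the Fourier transform of $u_r\gamma_t$. By (3.3), the common function belongs to $L^2(\nu_t)$. This proves surjectivity, and (3.2) follows from (3.1).

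Finally, the polar decomposition of $H_t$ shows that $H_t$ and $T_t^{1/2}$ have the same range in $L^2(\mu)$. On that range, $\|T_t^{-1/2}f\|_\mu=\min\{\|u\|_{\nu_t}:H_tu=f\}$. Together with the isometry, this identifies the form of $L_t$. $\square$

### 3.1. Spectral properties

**Theorem 3.3 (Monotonicity and rigidity).** *Let $\mu$ be any Borel probability measure on $\mathbb R^n$, and let $0<s<t$.*

*(a) We have $L_s\le L_t$ as quadratic forms, and $\Lambda_k(s)\le\Lambda_k(t)$ for every $k$.*

*(b) Suppose that $P_t$ is compact and that $\Lambda_k(s)=\Lambda_k(t)=\Lambda<\infty$ for some $k\ge1$. Then $\Lambda>0$ and, after a rigid motion, $\mu=N(0,1/\Lambda)\otimes\mu'$ for a probability measure $\mu'$ on $\mathbb R^{n-1}$.*

In particular, all finite nontrivial rates of a compactly supported measure are strictly increasing. Equality does occur for $\mu=N(0,v)$. In that case $\Lambda_1(t)=1/v$ for all $t$, by (3.2), the test function $F(x)=x$ and the Gaussian Poincaré inequality.

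**Proof.** By Definition 3.1, $\mathcal H_t\subset\mathcal H_s$. For $F\in\mathcal H_t$,

$$
\mathcal D_t(F)-\mathcal D_s(F)=\sum_{j\ge2}\frac{t^{j-1}-s^{j-1}}{j!}\int|\nabla^jF|^2\,d\mu\ \ge\ 0. \tag{3.4}
$$

Part (a) now follows from Proposition 3.2.

For (b), let $E\subset\mathcal H_t$ correspond to the span of the first $k+1$ eigenfunctions of $P_t$. On $E$ we have $\mathcal D_t(F)\le\Lambda\|F\|_\mu^2$, with equality only for eigenfunctions of rate $\Lambda$. Since $E$ contains a nonconstant function, $\Lambda>0$. By (3.2) at bandwidth $s$, some nonzero $F\in E$ satisfies $\mathcal D_s(F)\ge\Lambda\|F\|_\mu^2$. Thus $F$ is an eigenfunction of rate $\Lambda$, and the sum in (3.4) vanishes.

It follows that all derivatives of $F$ of order at least two vanish at some point, so $F$ is affine. It is not constant, and we may choose coordinates and normalize so that $F(x)=x_1$. The eigenvalue equation $\mathcal D_t(F,G)=\Lambda\langle F,G\rangle_\mu$ becomes

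$$
\int\partial_1G\,d\mu=\Lambda\int x_1G\,d\mu\qquad(G\in\mathcal H_t).
$$

This is Stein's identity, and we conclude as in the characterization of the normal law in [5]. Take for $G$ the real and imaginary parts of $e^{i\xi\cdot x}$. The characteristic function then satisfies $\partial_{\xi_1}\hat\mu=-\xi_1\hat\mu/\Lambda$, where the derivative exists because $x_1\in L^2(\mu)$. Hence $\hat\mu(\xi_1,\xi')=e^{-\xi_1^2/(2\Lambda)}\hat\mu(0,\xi')$. $\square$

The next theorem shows that nothing can be added to Theorem 3.3(a) about the limiting rates at small bandwidths.

**Theorem 3.4 (Converse).** *Let $f_1\le\dots\le f_N$ be functions from $(0,\infty)$ to $[0,\infty)$. The following are equivalent.*

1. *Each $f_k$ is nondecreasing.*
2. *There are probability measures $\mu_i$ on Euclidean spaces, and positive numbers $\eta_i\to0$, such that $\Lambda_k(\mu_i,\eta_i\theta)\to f_k(\theta)$ for all $\theta>0$ and $1\le k\le N$.*
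3. *Statement 2 holds with each $\mu_i$ uniform on a finite subset of $\mathbb R^2$.*

Statement 3 implies 2, and 2 implies 1 by Theorem 3.3. The remaining implication is proved in Section 4.2.

### 3.2. Infinitesimal generator and principal components

We next identify the two ends of each curve. Define

$$
\Lambda_k(0)=\inf_E\ \sup_{f\in E\setminus\{0\}}\frac{\int|\nabla f|^2\,d\mu}{\|f\|_\mu^2},\qquad C_k(0)=\frac1{\Lambda_k(0)},
$$

where $E$ ranges over the $(k+1)$-dimensional subspaces of $C_c^\infty(\mathbb R^n)$ on which $\|\cdot\|_\mu$ is a norm. Thus $C_1(0)$ is the Poincaré constant $C_P$. If $\mu$ has a smooth positive density $q$, the numbers $\Lambda_k(0)$ are the min–max values of $-\Delta-\langle\nabla q/q,\nabla\,\cdot\,\rangle$. Up to a constant factor, this is the generator found in [4].

When $\mu$ has compact support, let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be the eigenvalues of its covariance matrix, with $\sigma_k=0$ for $k>n$.

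**Proposition 3.5.** *(a) For every $\mu$ and $k$, $\Lambda_k(t)$ decreases to $\Lambda_k(0)$ as $t\downarrow0$.*

*(b) If the support of $\mu$ has diameter $D<\infty$, then for $k\ge1$,*

$$
\sigma_k^2\le C_k(t)\le(\sigma_k+\rho_t)^2,\qquad \rho_t^2=t\big(e^{D^2/t}-1\big)-D^2 .
$$

*In particular, $C_k(t)$ decreases to $\sigma_k^2$ as $t\to\infty$.*

For bounded data, the bandwidth therefore interpolates monotonically between the spectrum of the Fokker–Planck operator and that of principal component analysis. Large-bandwidth limits of ordinary kernel matrices are studied in [3].

**Proof.** (a) Take a subspace $E$ in (3.2) with a finite supremum. We have $\int|\nabla F|^2d\mu\le\mathcal D_t(F)$ on $E$. Multiplying its elements by smooth cutoffs of growing radius gives $\Lambda_k(0)\le\Lambda_k(t)$.

Conversely, let $f\in C_c^\infty$. As $t\to0$, Taylor's formula gives $H_tf\to f$ and $V_{t,r}(f)/t\to|\nabla f(r)|^2$, both uniformly. By (3.3), $\mathcal D_t(H_tf)\to\int|\nabla f|^2d\mu$. Applying this on a fixed finite-dimensional space gives $\limsup_{t\to0}\Lambda_k(t)\le\Lambda_k(0)$.

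(b) For the lower bound, take in (3.2) the span of $1$ and the first $k$ principal coordinates. For the upper bound, any $(k+1)$-dimensional subspace of $\mathcal H_t$ contains a nonzero $F$ that is orthogonal in $L^2(\mu)$ to $1$ and to the first $\min(k-1,n)$ principal coordinates. Normalize it so that $\mathcal D_t(F)=1$. At some point $r_0$ of the support,

$$
\sum_{j\ge1}\frac{t^{j-1}}{j!}|\nabla^jF(r_0)|^2\le1 .
$$

Write $F(x)=F(r_0)+b\cdot(x-r_0)+R(x)$ with $b=\nabla F(r_0)$, so that $|b|\le1$. On the support, the Taylor series and the Cauchy–Schwarz inequality give

$$
R^2\le\sum_{j\ge2}\frac{D^{2j}}{j!\,t^{j-1}}=\rho_t^2 .
$$

Therefore $\|F\|_\mu^2=\langle F,b\cdot x\rangle_\mu+\langle F,R\rangle_\mu\le(\sigma_k+\rho_t)\|F\|_\mu$. $\square$

For the first relaxation time, the decrease has a definite speed until the principal variance is reached.

**Theorem 3.6 (Second monotonicity formula).** *Let $\mu$ be compactly supported and not a point mass. Then*

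$$
t\longmapsto\big(C_1(t)-\sigma_1^2\big)\big(C_1(t)+\sigma_1^2+t\big)
$$

*is nonnegative and nonincreasing. In particular,*

$$
C_1(t)^2+t\big(C_1(t)-\sigma_1^2\big)\le C_P^2 . \tag{3.5}
$$

In this notation, the bound of [8, 15] reads $C_1(t)\le C_P$. The proof applies the spectral gap inequality to the derivatives of an eigenfunction, a device used for log-concave measures in [14]. Here, Definition 3.1 takes the place of Bochner's formula, and no convexity is needed.

**Proof.** Write $\Lambda=\Lambda_1$, $C=C_1$ and $\sigma=\sigma_1$. Fix a point $t$ at which the monotone function $\Lambda$ is differentiable. Let $F\in\mathcal H_t$ be an eigenfunction of rate $\Lambda(t)$ with $\int F\,d\mu=0$ and $\|F\|_\mu=1$. Put

$$
a_j=\frac1{j!}\int|\nabla^jF|^2d\mu,\qquad U=\sum_{j\ge2}a_jt^{j-1},\qquad S=\sum_{j\ge2}(j-1)a_jt^{j-1}.
$$

Then $\Lambda(t)=a_1+U$. For $s<t$, (3.2) gives $\Lambda(s)\le\sum_{j\ge1}a_js^{j-1}$. Taking left difference quotients yields

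$$
U\le S\le t\Lambda'(t).
$$

Moreover, $t\sum_i\mathcal D_t(\partial_iF)=\sum_{j\ge2}ja_jt^{j-1}=S+U$, so each $\partial_iF$ belongs to $\mathcal H_t$.

By (3.2), $\mathcal D_t(G)\ge\Lambda\operatorname{Var}_\mu(G)$ for all $G\in\mathcal H_t$. Applying this to the derivatives of $F$ gives

$$
S+U\ge t\Lambda\,(a_1-|b|^2),\qquad b=\int\nabla F\,d\mu .
$$

Testing the eigenvalue equation against the coordinate functions gives $b=\Lambda\int xF\,d\mu$. Hence $|b|\le\Lambda\sigma$. Substituting $a_1=\Lambda-U$, we obtain

$$
(2+t\Lambda)\,t\Lambda'\ \ge\ S+U+t\Lambda U\ \ge\ t\Lambda^2(1-\sigma^2\Lambda).
$$

Equivalently, $(2C+t)C'\le-(C-\sigma^2)$ for almost every $t$.

The function $\Psi(t)=C(t)^2+tC(t)-\int_1^tC$ is nonincreasing because $C$ is. Consequently, for $s<t$,

$$
\Psi(t)-\Psi(s)\le\int_s^t\Psi'\le-\int_s^t(C-\sigma^2).
$$

This says that $C^2+tC-\sigma^2t$ is nonincreasing, which is the first assertion. Letting $s\to0$ and using Proposition 3.5 gives (3.5). $\square$

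### 3.3. Robustness to noise and to the bandwidth

We now turn to the two experimental observations of [4].

**Theorem 3.7 (Gaussian noise).** *For every $\mu$, every $k\ge1$ and all $s,t>0$,*

$$
\frac t{t+s}\,C_k(\mu,t+s)\ \le\ C_k(\mu*\gamma_s,t)\ \le\ C_k(\mu,t+s)+s. \tag{3.6}
$$

*Moreover, for $0<s<t$,*

$$
\Big(1-\frac st\Big)C_k(\mu,t)\ \le\ C_k(\mu*\gamma_s,0)\ \le\ C_k(\mu,s)+s. \tag{3.7}
$$

The noise vector has typical length $\sqrt{ns}$, yet $n$ does not appear in (3.6). Inequality (3.7) gives a test that uses only the computed spectrum. Suppose that $C_k(\mu,s)$ and $C_k(\mu,t)$ are close, and that $s$ is small compared with both $t$ and $C_k(\mu,t)$. Then their common value is close to the $k$-th relaxation time of the Fokker–Planck diffusion for the smoothed density $\mu*\gamma_s$.

**Proof.** Let $u\in L^2(\mu*\gamma_{s+t})$ be nonconstant, and let $F=H_{s+t}u$. Put $A=\|F\|_\mu^2$, $D=\mathcal D_{s+t}(F)$ and $D'=\mathcal D_s(F)$, all with respect to $\mu$. Proposition 3.2, applied to $u$ and to $H_tu$, gives

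$$
\|u\|^2_{\mu*\gamma_{s+t}}=A+(s+t)D,\qquad \|H_tu\|^2_{\mu*\gamma_s}=A+sD' .
$$

Thus $C_k(\mu,t+s)$ is the max–min value of $A/D$, while $C_k(\mu*\gamma_s,t)$ is the max–min value, over the same subspaces, of

$$
\frac{t(A+sD')}{(s+t)D-sD'} .
$$

Both quotients are infinite for nonzero constants. The second is increasing in $D'$, and $0\le D'\le D$ by (3.4). It therefore lies between $\frac t{t+s}A/D$ and $A/D+s$, which proves (3.6).

By Proposition 3.5(a), $C_k(\mu*\gamma_s,0)=\sup_{t'>0}C_k(\mu*\gamma_s,t')$. The choice $t'=t-s$ gives the lower bound in (3.7). The upper bound follows from (3.6) and Theorem 3.3. $\square$

The operator inequality in Theorem 3.3 also controls the diffusion itself. Running the chain for $m$ steps is almost the same as applying $e^{-mtL_t}$, since

$$
\|T_t^m-e^{-mtL_t}\|\le\sup_{x\ge0}\big|(1+x/m)^{-m}-e^{-x}\big|\le2/m .
$$

**Theorem 3.8 (Bounded number of changes).** *There is an absolute constant $c$ with the following property. Let $\mu$ have compact support, let $\tau,\delta>0$, and let $0<t_1<\dots<t_J$. Let $N$ be the number of indices $k\ge0$ with $\tau\Lambda_k(t_1)<1/\delta$. Then*

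$$
\big\|e^{-\tau L_{t_j}}-e^{-\tau L_{t_{j+1}}}\big\|\le c\,\delta
$$

*for all but at most $N/\delta$ indices $j$.*

The data enter this bound only through the number $N$ of slow modes at the finest bandwidth. In particular, the bound does not grow with $J$.

**Proof.** Let $R_j=(I+\tau L_{t_j})^{-1}$ and $A_j=R_j-R_{j+1}$. By Theorem 3.3, $0\le A_j\le R_1$. Let $\Pi$ project onto the $N$ slow modes of $L_{t_1}$. Positivity of $A_j$ gives

$$
\|A_j\|\le\|\Pi A_j\Pi\|+\|(I-\Pi)A_j(I-\Pi)\|\le\operatorname{tr}(\Pi A_j\Pi)+\delta .
$$

The traces telescope, and their sum is at most $N$. Hence $\|A_j\|\le2\delta$ for all but at most $N/\delta$ indices.

Now $e^{-\tau L_{t_j}}=\varphi(R_j)$, where $\varphi\in C_c^\infty(\mathbb R)$ is a fixed function equal to $e^{1-1/x}$ on $(0,1]$. For bounded self-adjoint operators we have $\|e^{i\xi R}-e^{i\xi R'}\|\le|\xi|\,\|R-R'\|$. Fourier inversion then bounds $\|\varphi(R_j)-\varphi(R_{j+1})\|$ by an absolute constant times $\|A_j\|$. $\square$

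## 4. Geometric examples

### 4.1. A dataset on which classical DM is not monotone

Let $e_0,\dots,e_N$ be orthonormal. Take the points $\sqrt2e_1,\dots,\sqrt2e_N$, together with $N$ copies of $e_0$. Form the classical DM chain by normalizing the rows of the kernel $e^{-|x-y|^2/(2\varepsilon)}$, and put $a=e^{-1/(2\varepsilon)}$.

The affinity is $a^4$ between distinct points of the first group, $a^3$ between the groups, and $1$ within the second group. As $N\to\infty$, the nontrivial eigenvalue on functions that are constant on each group tends to

$$
\frac a{1+a}-\frac{a^3}{1+a^3}.
$$

The other nontrivial eigenvalues are $0$ and $(1-a^4)/(1+(N-1)a^4+Na^3)$, and the latter tends to zero.

The displayed limit is less than $1/11$ at $a=1/10$ and equals $2/9$ at $a=1/2$. For large $N$, increasing the bandwidth between these two values makes the classical chain mix more slowly. Theorem 3.3 excludes this for the MGC kernel.

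### 4.2. A planar network with switches

Theorem 3.4 reduces to the following interpolation statement.

**Lemma 4.1.** *Let $0<\theta_1<\dots<\theta_J$. Let $c_{kj}\ge0$, for $1\le k\le N$ and $1\le j\le J$, be nondecreasing in both indices. For every $\delta>0$, there are a uniform measure $\mu$ on a finite planar set and a number $\eta\in(0,\delta)$ such that*

$$
|\Lambda_k(\mu,\eta\theta_j)-c_{kj}|<\delta\qquad\text{for all }k,j .
$$

The construction joins $N$ light atoms to a heavy one by wires. Each wire has a short gap, which acts as a switch: it blocks the diffusion below a prescribed bandwidth and has negligible resistance above it. Networks were used to prescribe a single Laplace spectrum by Colin de Verdière [9]. The switches let one network realize several spectra at different bandwidths. The estimates are given in Appendix A.2.

**Proof of Theorem 3.4.** Assume that the $f_k$ are nondecreasing. Choose a countable dense set $\Theta\subset(0,\infty)$ that contains all their discontinuities. Apply Lemma 4.1 to the values of the $f_k$ at the first $i$ points of $\Theta$, with $\delta=1/i$. The resulting rates converge to $f_k$ on $\Theta$. They are nondecreasing by Theorem 3.3, so they also converge at every continuity point of $f_k$, and hence everywhere. $\square$

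### 4.3. Curved ambient spaces

Let $\mathcal M$ be a closed connected Riemannian manifold. The definitions of Section 2.1 make sense for measures on $\mathcal M$, with $H_t=e^{t\Delta/2}$ and the Riemannian volume on the kernel domain.

**Theorem 4.2.** *If $\mathrm{Ric}\ge0$, then $\Lambda_k(\mu,t)$ is nondecreasing in $t$ for every $k$ and every probability measure $\mu$ on $\mathcal M$. Conversely, if $\Lambda_1(\mu,t)$ is nondecreasing for every $\mu$, then $\mathrm{Ric}\ge0$.*

**Proof.** We use the Bakry–Émery interpolation [1, Section 4.7]. For smooth $u$ and $0\le s\le t$, put $w_s=H_{t-s}u$ and $\phi_r(s)=H_s(|\nabla w_s|^2)(r)$. Differentiation and Bochner's formula give

$$
V_{s,r}(w_s)=\int_0^s\phi_r,\qquad \phi_r'(s)=H_s\big(|\nabla^2w_s|^2+\mathrm{Ric}(\nabla w_s,\nabla w_s)\big)(r), \tag{4.1}
$$

where $V_{s,r}(w)=H_s(w^2)(r)-H_sw(r)^2$ as before. The rate $\Lambda_k(t)$ is the min–max value of

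$$
\frac{t^{-1}\int V_{t,r}(u)\,d\mu(r)}{\|H_tu\|_\mu^2},
$$

and by density we may restrict to smooth $u$.

If $\mathrm{Ric}\ge0$, then $\phi_r$ is nondecreasing, so $V_{s,r}(w_s)/s\le V_{t,r}(u)/t$. The map $u\mapsto w_s$ is injective, and $H_sw_s=H_tu$. Hence $\Lambda_k(s)\le\Lambda_k(t)$.

For the converse, fix $p\in\mathcal M$ and a unit vector $v\in T_p\mathcal M$. Let $\mu_\sigma$ be the image of $N(0,\sigma^2)$ under $z\mapsto\exp_p(zv)$. This map is $1$-Lipschitz, so the Poincaré constant of $\mu_\sigma$ is at most $\sigma^2$.

Choose $\kappa\ge0$ with $\mathrm{Ric}\ge-\kappa$. By (4.1), $V_{s,r}(u)\ge se^{-\kappa s}|\nabla H_su(r)|^2$, and therefore $\Lambda_1(\mu_\sigma,s)\ge e^{-\kappa s}/\sigma^2$. Letting $s\to0$, the assumed monotonicity gives $\Lambda_1(\mu_\sigma,t)\ge1/\sigma^2$ for all $t$. That is,

$$
\frac1t\int V_{t,r}(u)\,d\mu_\sigma(r)\ge\frac{\operatorname{Var}_{\mu_\sigma}(H_tu)}{\sigma^2}.
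$$

Let $\sigma\to0$ and optimize over $v$. We obtain $\int_0^t\phi_p\ge t\phi_p(0)$, so $\phi_p'(s)\ge0$ for some $s\in(0,t)$. Letting $t\to0$ in (4.1) gives $|\nabla^2u|^2+\mathrm{Ric}(\nabla u,\nabla u)\ge0$ at $p$. We can choose $u$ with any gradient and zero Hessian at $p$, so $\mathrm{Ric}\ge0$. $\square$

## 5. Conclusion

The rates of the MGC diffusion are nondecreasing in the bandwidth for every measure on Euclidean space. At vanishing bandwidths, this property characterizes all possible finite limits of finitely many rates. The formula also yields bounds, with no dependence on the dimension, for the effects of Gaussian noise and of changes of bandwidth.

The converse does not describe bandwidths comparable to the relaxation times, where Theorem 3.6 imposes a further constraint. It also uses two dimensions, and we do not know which curves arise from data on a line. The results apply directly to an empirical measure, but they do not estimate its sampling error.

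## Appendix A. Technical proofs

### A.1. Proof of Proposition 2.1

(a) The operator $P_t$ is unitarily equivalent to the integral operator on $L^2(dx)$ with kernel $a(x,y)=K_t(x,y)/\sqrt{\nu_t(x)\nu_t(y)}$. If $\mu$ is supported in a compact set $S$, then

$$
a(x,y)^2\le a(x,x)a(y,y),\qquad a(x,x)\le\max_{r\in S}\gamma_t(x-r).
$$

The last function is integrable, so the operator is Hilbert–Schmidt. Weak convergence of measures on $S$ gives pointwise convergence of the kernels. By dominated convergence, the operators converge in Hilbert–Schmidt norm, and so do their eigenvalues.

(b) With kernel domain $\Omega$, the degree $\nu^\Omega(x)=\int_\Omega K_t(x,y)\,dy$ lies between $(1-p)\nu_t(x)$ and $\nu_t(x)$. The corresponding operator $T^\Omega$ on $L^2(\mu)$ has the quadratic form $\int_\Omega(\gamma_t*(f\mu))^2/\nu^\Omega\,dx$. Hence $T^\Omega\le T_t/(1-p)$. Also, by the Cauchy–Schwarz inequality,

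$$
\langle f,(T_t-T^\Omega)f\rangle_\mu\le\int_{\Omega^c}\frac{(\gamma_t*(f\mu))^2}{\nu_t}\,dx\le\int_{\Omega^c}\gamma_t*(f^2\mu)\,dx\le p\|f\|_\mu^2 .
$$

The min–max principle completes the proof. $\square$

### A.2. Proof of Lemma 4.1

Every compactly supported planar probability measure is a weak limit of uniform measures on finite sets in a fixed disc. By Proposition 2.1(a), it suffices to construct a compactly supported measure. Its total mass is irrelevant in (3.2). After a small perturbation of the data, we may assume that $0=:c_{k0}<c_{k1}<\dots<c_{kJ}$ for each $k$.

**The measure.** Fix $m,h\in(0,1)$ and put $g_{kj}=m(c_{kj}-c_{k,j-1})>0$. Choose distinct points $z_0,\dots,z_N$ in the plane. For $1\le k\le N$ and $1\le j\le J$, choose a smooth simple arc $\Gamma_{kj}$ from $z_0$ to $z_k$ that contains a straight segment in its interior. Choose the arcs so that they meet only at common endpoints. After shrinking the configuration, every length $|\Gamma_{kj}|$ is at most $h$.

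Put mass $1$ at $z_0$, mass $m$ at each other $z_k$, and linear density $g_{kj}|\Gamma_{kj}|$ on $\Gamma_{kj}$. With $\theta_0=0$, choose $\vartheta_j\in(\theta_{j-1},\theta_j)$. For small $\eta$, remove from the straight segment of $\Gamma_{kj}$ an open interval with a fixed midpoint and length

$$
\ell_j=\sqrt{8\vartheta_j\,\eta\log(1/\eta)} .
$$

Put an atom of mass $w=1/\log(1/\eta)$ at each end of each gap. This defines $\mu$.

Fix $i\in\{1,\dots,J\}$ and let $t=\eta\theta_i$. Below, $o(1)$ refers to $\eta\to0$ with all other parameters fixed. Let $\bar\Phi$ be the standard Gaussian tail function. Since $e^{-\ell_j^2/(8t)}=\eta^{\vartheta_j/\theta_i}$,

$$
G_j:=\frac wt\,\bar\Phi\Big(\frac{\ell_j}{2\sqrt t}\Big)\to\infty\quad(j\le i),\qquad \frac1t\,e^{-\ell_j^2/(8t)}\to0\quad(j>i). \tag{A.1}
$$

**The limiting graph.** For $v\in\mathbb R^{N+1}$, define

$$
Q(v)=m\sum_{k=1}^Nc_{ki}(v_k-v_0)^2,\qquad B(v)=v_0^2+m\sum_{k=1}^Nv_k^2 .
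$$

Let $0=\omega_0<\omega_1\le\dots\le\omega_N$ be the eigenvalues of $Q$ relative to $B$. For fixed differences $d_k=v_k-v_0$, the minimum of $B$ is

$$
m\sum_k d_k^2-\frac{m^2}{1+Nm}\Big(\sum_k d_k\Big)^2 .
$$

This lies between $m\sum_k d_k^2/(1+Nm)$ and $m\sum_k d_k^2$. Hence

$$
c_{ki}\le\omega_k\le(1+Nm)\,c_{ki}. \tag{A.2}
$$

**Lower bound on the rates.** Let $F=H_tu\in\mathcal H_t$, and set $v=(F(z_0),\dots,F(z_N))$. By (3.3),

$$
\mathcal D_t(F)=\frac1t\int V_{t,r}(u)\,d\mu(r),\qquad V_{t,r}(u)\ge t|\nabla F(r)|^2 .
$$

Let $a,b$ be the ends of a gap of length $\ell_j$. Since $(u-F(a))^2+(u-F(b))^2\ge\frac12(F(a)-F(b))^2$,

$$
V_{t,a}(u)+V_{t,b}(u)\ge\frac{(F(a)-F(b))^2}2\int\min\{\gamma_t(x-a),\gamma_t(x-b)\}\,dx=\bar\Phi\Big(\frac{\ell_j}{2\sqrt t}\Big)(F(a)-F(b))^2 .
$$

Thus the arc $\Gamma_{kj}$ and its two gap atoms contribute to $\mathcal D_t(F)$ at least

$$
g_{kj}|\Gamma_{kj}|\int_{\Gamma_{kj}\setminus\text{gap}}|\nabla F|^2\,ds+G_j(F(a)-F(b))^2\ \ge\ \frac{(v_k-v_0)^2}{1/g_{kj}+1/G_j},
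$$

where the last step is the Cauchy–Schwarz inequality. Summing over $k$ and $j\le i$, and using (A.1), gives

$$
Q(v)\le(1+o(1))\,\mathcal D_t(F), \tag{A.3}
$$

uniformly in $F$.

Let $g=\min g_{kj}$, and let $\beta\le h^2\sum g_{kj}+2NJw$ be the mass outside $\{z_0,\dots,z_N\}$. Every other point $x$ of the support is joined to some $z_l$ by a subarc that contains no gap. Therefore $(F(x)-v_l)^2\le\mathcal D_t(F)/g$. Since $v_l^2\le B(v)/m$,

$$
\|F\|_\mu^2\le\Big(1+\frac{2\beta}m\Big)B(v)+\frac{2\beta}g\,\mathcal D_t(F). \tag{A.4}
$$

Every $(k+1)$-dimensional subspace of $\mathcal H_t$ contains a nonzero $F$ whose vector $v$ is $B$-orthogonal to the eigenvectors of $\omega_0,\dots,\omega_{k-1}$. For this $F$, we have $B(v)\le Q(v)/\omega_k$. By (3.2), (A.3) and (A.4),

$$
\frac1{\Lambda_k(t)}\le\frac{1+2\beta/m+o(1)}{\omega_k}+\frac{2\beta}g . \tag{A.5}
$$

**Upper bound on the rates.** Given $v\in\mathbb R^{N+1}$, we define a bounded function $u$ that depends linearly on $v$ and not on $\eta$. It equals $v_l$ on a small disc around each $z_l$. On thin disjoint tubes around the remaining parts of the arcs, it depends only on the arclength coordinate $s$, as follows.

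- If $j\le i$, then $u=v_0+(v_k-v_0)\chi(s)$ along $\Gamma_{kj}$. Here $\chi$ is smooth, equals $0$ near $z_0$ and $1$ near $z_k$, and satisfies $|\chi'|\le(1+h)/|\Gamma_{kj}|$.
- If $j>i$, then $u=v_0$ before the midpoint of the gap and $u=v_k$ after it.

The discs are chosen small enough for these definitions to agree. Elsewhere, set $u=0$.

For $j\le i$, the function $u$ is smooth on a fixed neighborhood of $\Gamma_{kj}$. Taylor's formula gives $V_{t,r}(u)/t=|\nabla u(r)|^2+o(1)|v|^2$, uniformly on this arc. Since $w\to0$, the arc and its gap atoms contribute to $\mathcal D_t(H_tu)$ at most

$$
(1+h)^2g_{kj}(v_k-v_0)^2+o(1)|v|^2 .
$$

For $j>i$ and small $\eta$, the function $u$ is constant on the open disc of radius $\ell_j/2$ around each $r\in\Gamma_{kj}\cap\operatorname{supp}\mu$. Thus $V_{t,r}(u)\le4\|u\|_\infty^2e^{-\ell_j^2/(8t)}$, and by (A.1) these arcs contribute $o(1)|v|^2$. The atoms at the points $z_l$ also contribute $o(1)|v|^2$, and $H_tu(z_l)=v_l+o(1)|v|$. Altogether,

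$$
\mathcal D_t(H_tu)\le(1+h)^2Q(v)+o(1)|v|^2,\qquad \|H_tu\|_\mu^2\ge B(v)-o(1)|v|^2 .
$$

Letting $v$ range over the span of the eigenvectors of $\omega_0,\dots,\omega_k$ gives

$$
\Lambda_k(t)\le(1+h)^2\omega_k+o(1). \tag{A.6}
$$

Choose first $m$, then $h$, and finally $\eta$ sufficiently small. Then (A.2), (A.5) and (A.6) give $|\Lambda_k(\mu,\eta\theta_i)-c_{ki}|<\delta$ for all of the finitely many pairs $(k,i)$. $\square$
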